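\documentclass[letterpaper, 10 pt, conference]{ieeeconf}
\usepackage[noadjust]{cite}
\usepackage{amsmath, amssymb}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\sat}{sat}
\DeclareMathOperator{\artanh}{artanh}

\begin{document}

\title{Adaptive Time-Delay Control with Barrier Constraints: Counterexamples and a Short Proof of a Corrected Theorem}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Gupta et al.\ recently combined time-delay estimation with barrier Lyapunov functions, and stated that the resulting adaptive controller keeps the position and velocity errors of an Euler--Lagrange robot inside prescribed time-varying bounds. That theorem is false as stated, so it cannot be proved at full strength. For nonincreasing bounds, we show that it holds for all plants and all admissible initial errors exactly when the position bounds are constant. The positive part has a short proof, which uses one adaptive gain and no preliminary bound on the estimation error. The same proof covers arbitrary bounds if an auxiliary gain stays away from zero, a property that the original proof asserts but that can fail. After a one-term shift of the switching variable, it also gives the full conclusion whenever the rate of each position bound is smaller in magnitude than the corresponding velocity bound. The positive results concern Filippov solutions of the discontinuous law. They assume $C^2$ bounds, continuous inertia, forces that are continuous in the state and locally bounded, and the original design condition on the inertia estimate.
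\end{abstract}

\section{Introduction}

A robot working in a confined space must respect limits on position and velocity even when its dynamics are poorly known. Time-delay estimation (TDE) deals with the unknown dynamics by reusing the input and acceleration measured a short time earlier \cite{youcef,hsia}. Its usual analysis starts from a bound on the estimation error. Adaptive designs let that bound depend on the state \cite{roy}. Harandi \cite{harandi} has pointed out that derivations of such bounds often presuppose the stability they are meant to establish.

Barrier Lyapunov functions (BLFs) deal with the limits, whether constant \cite{tee09} or time-varying \cite{tee11}. Funnel control \cite{irs} has the same aim. For single-input systems of relative degree two, Hackl et al.\ \cite{hackl} confine both the error and its derivative, under a compatibility condition between the two bounds (see also \cite{denn}). An artificial delay has lately been used in funnel control as well, there to replace velocity measurements \cite{paul}.

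Gupta et al.\ \cite{gupta} join adaptive TDE with logarithmic BLFs. Their Theorem~1 says that the position and velocity errors never leave prescribed exponential bounds. The proof splits the TDE error into six terms, bounds each of them, and differentiates a Lyapunov function containing three adaptive gains. We know of no other proof. The statement has no compatibility condition, and the proof relies on a positive lower bound for an auxiliary gain $\zeta$ that is not established.

We set out to simplify that proof and found that the statement has to be corrected. Under the standing assumptions of Sections II and III, the results are as follows.

$\bullet$ \textbf{A short proof for the original controller}: The constraints hold for all time if no position bound decreases, the velocity bounds being arbitrary. They also hold for arbitrary bounds if the lower bound on $\zeta$ asserted in \cite{gupta} is granted (Theorem~\ref{th:orig}).

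$\bullet$ \textbf{The full conclusion after a one-term change}: With a shifted switching variable, the constraints hold from every admissible initial error, provided that $|\dot k_{pi}|<k_{vi}$ for the position and velocity bounds $k_{pi},k_{vi}$ (Theorem~\ref{th:shift}). For exponential bounds, the shifted law with suitably tightened position bounds succeeds whenever any controller can (Corollary~\ref{cor}).

$\bullet$ \textbf{Failure of the original statement}: If the bounds are nonincreasing and one position bound is not constant, then for every tuning the original controller fails from some admissible initial error, even on a plant without uncertainty (Theorem~\ref{th:fail}).

The simplification comes from one observation. A first violation would occur at a finite time, and up to that time the delayed estimate is bounded, because it was computed at least one delay earlier. So the TDE error need not be analysed at all. The tools are standard: the method of steps \cite{hale}, the argument by maximal solutions used in funnel control \cite{irs}, and the quadratic term that accompanies an adaptive law with leakage \cite{ik,roy}. The shift is modelled on the compensation of moving bounds in \cite{tee11}. The weighted barrier used to analyse it is of the kind found in \cite{feller,rayabagi}, and our compatibility condition is a variant of the one in \cite{hackl}.

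Section II states the problem and Section III the control laws. Section IV contains the positive results, Section V the counterexamples, and Section VI the conclusions.

Throughout, $\|\cdot\|$ is the Euclidean or induced norm, and $f_L(t)=f(t-L)$. Differential relations, and bounds on measurable signals, are meant almost everywhere. For $\varpi>0$ we write $\sat(s,\varpi)=s/\max\{\|s\|,\varpi\}$.

\section{System and Problem Formulation}

The plant is
\begin{equation}\label{plant}
M(q)\ddot q+H(q,\dot q,t)=\tau,\qquad q,\tau\in\mathbb R^n .
\end{equation}

\textbf{Property 1:} $M(q)$ is symmetric, and there are constants $\psi_1,\psi_2>0$ with $\psi_1I\le M(q)\le\psi_2I$ for all $q$.

\begin{remark}[Regularity]
We take $M$ continuous, and $H$ continuous in $(q,\dot q)$, measurable in $t$ and bounded on bounded sets. This is less than is used in \cite{gupta}, where both are differentiated. The controller knows neither function.
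\end{remark}

\textbf{Control Objective:} Given a $C^2$ reference $q^d$, put $e=q-q^d$. The aim is to have, for $i=1,\dots,n$ and all $t\ge0$,
\begin{equation}\label{con}
|e_i(t)|<k_{pi}(t),\qquad |\dot e_i(t)|<k_{vi}(t).
\end{equation}
The bounds are positive $C^2$ functions on $[0,\infty)$. Those of \cite{gupta} are
\begin{equation}\label{expo}
k_{li}(t)=(k_{0li}-k_{ssli})\exp(-\alpha_lt)+k_{ssli},\quad l=p,v,
\end{equation}
with positive parameters. An initial error is \emph{admissible} if \eqref{con} holds at $t=0$.

\begin{remark}[Feasibility]\label{rem:feas}
Whatever the controller, \eqref{con} and $e_i(0)=e_i(t)-\int_0^t\dot e_i$ imply
\begin{equation}\label{feas}
|e_i(0)|<k_{pi}(t)+\int_0^tk_{vi}\quad\text{for all }i\text{ and }t\ge0 .
\end{equation}
\end{remark}

\section{Adaptive Control Solution}

\subsection{Control and adaptive laws}

Fix a delay $L>0$ and a positive diagonal matrix $\bar M$ satisfying the design condition of \cite{gupta},
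\begin{equation}\label{design}
\|I-M(q)^{-1}\bar M\|<1\quad\text{for all }q.
\end{equation}
Define
\begin{gather*}
D_P=\diag\Big\{\frac1{k_{pi}^2-e_i^2}\Big\},\quad
D_D=\diag\Big\{\frac1{k_{vi}^2-\dot e_i^2}\Big\},\\
D=[D_P\ \ D_D],\quad \xi=[e^T\ \ \dot e^T]^T,\quad m=\|D\|\,\|\xi\| .
\end{gather*}
Then $\|D_Pe\|\le m$ and $\|D_D\dot e\|\le m$. The control law is
\begin{subequations}\label{law}
\begin{align}
\tau&=\hat N+\bar M(\ddot q^d-p-s-\rho w),\\
\hat N&=\tau_L-\bar M\ddot q_L,\\
p&=D_Pe,\qquad s=D_D(\dot e-\phi),\\
\rho&=\hat\beta_0+\hat\beta_1m+\zeta .
\end{align}
\end{subequations}
Here $w=s/\|s\|$ if $s\neq0$. If $s=0$, then $w$ may be any vector with $\|w\|\le1$, following Filippov's convention. The \emph{original law} of \cite{gupta} has $\phi=0$. The \emph{shifted law} has
\begin{equation}\label{shift}
\phi_i=\frac{\dot k_{pi}}{k_{pi}}\,e_i .
\end{equation}
In both cases the gains start from positive values and obey
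\begin{subequations}\label{adapt}
\begin{align}
\dot{\hat\beta}_0&=\|s\|-\nu_0\hat\beta_0,\\
\dot{\hat\beta}_1&=m\|s\|-\nu_1\hat\beta_1,\label{b1}\\
\dot\zeta&=-c\,\zeta+\epsilon,\label{zeta}
\end{align}
\end{subequations}
where $\nu_0,\nu_1,\epsilon>0$ and
\begin{gather*}
c=1+\|\diag\{D_P,D_D\}\|\,\|\bar A\|\,\|\xi\|^2+R_p+R_v,\\
R_p=-\sum_i\frac{\dot k_{pi}}{k_{pi}}\frac{e_i^2}{k_{pi}^2-e_i^2},\quad
R_v=-\sum_i\frac{\dot k_{vi}}{k_{vi}}\frac{\dot e_i^2}{k_{vi}^2-\dot e_i^2},\\
\bar A=\begin{bmatrix}\lambda_P&I\\-D_P&\lambda_D-D_D\end{bmatrix},
\end{gather*}
with positive diagonal matrices $\lambda_P,\lambda_D$. On $[0,L)$, the signal $\hat N$ is given by an arbitrary bounded measurable history.

\begin{remark}[Signs]
Equation (22) of \cite{gupta} prints the feedback terms with the opposite sign, and omits $\bar M$ from the switching term. This disagrees with equations (7) and (19) there, on which the proof in \cite{gupta} is based. We follow (7) and (19). The example of Section V-A refutes the theorem under either reading.
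\end{remark}

\subsection{Error dynamics on a finite horizon}

A \emph{solution} on $[0,T)$ is a locally absolutely continuous function $x=(q,\dot q,\hat\beta_0,\hat\beta_1,\zeta)$ that stays in the region \eqref{con}, where the law is defined, and satisfies \eqref{plant}, \eqref{law} and \eqref{adapt} for some measurable $w$. It is \emph{maximal} if it has no proper extension. The control objective is thus the assertion that every maximal solution has $T=\infty$. Uniqueness is not needed.

We use one standard existence theorem \cite[\S7]{filippov}. If $F(t,x)$ has nonempty compact convex values and is measurable in $t$, upper semicontinuous in $x$ and locally bounded, then $\dot x\in F(t,x)$ has a local solution from each initial point.

\begin{lemma}\label{lem}
For either law, every admissible initial error has a maximal solution, and the gains $\hat\beta_0,\hat\beta_1,\zeta$ are positive along every solution. If a maximal solution has $T<\infty$, then on $[0,T)$:

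(i) the error satisfies
\begin{equation}\label{err}
\ddot e=d-G(p+s+\rho w),
\end{equation}
where $d$ is bounded, $\|G\|\le2$, and $z^TGz\ge\gamma\|z\|^2$ for all $z$ and some constant $\gamma>0$;

(ii) $D$ is unbounded.
\end{lemma}

\begin{proof}
Substituting \eqref{law} in \eqref{plant} gives \eqref{err} with
\[
G=M^{-1}\bar M,\qquad d=M^{-1}(\hat N-H)+(G-I)\ddot q^d .
\]
Wherever $\hat N$ is a known bounded function, the closed loop is an inclusion of the type just described. This gives a local solution at $t=0$, and Zorn's lemma gives a maximal one. Variation of constants in \eqref{adapt} shows that the gains are positive.

On a compact subinterval of $[0,T)$, the signals $p,s,\rho,H$ are bounded. Induction over steps of length $L$ shows that $\hat N$, $\tau$ and $\ddot q$ are bounded there too. Now let $T<\infty$. Since $\hat N$ looks back by $L$, it is known and bounded on all of $[0,T+L/2]$.

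By \eqref{con}, $q$ and $\dot q$ are bounded on $[0,T)$, and hence so is $d$. By \eqref{design} and compactness, $\|I-G\|\le1-\gamma$ for some $\gamma>0$. This proves (i).

If $D$ were bounded, so would be $p,s,m,c$. The gains would then be bounded, by the linear equations \eqref{adapt}, and so would $\dot x$. Thus $x$ would have a limit at $T$, and this limit would satisfy \eqref{con} because $D$ is bounded. The existence theorem would extend the solution past $T$. This proves (ii).
\end{proof}

\section{Closed-Loop System Stability}

Property 1, the regularity assumptions and \eqref{design} are in force throughout. In the proofs of this section, $C$ is a constant that may change from line to line. It may depend on the solution and on $T$, but not on $t\in[0,T)$. The barriers
\[
V_p=\frac12\sum_i\log\frac{k_{pi}^2}{k_{pi}^2-e_i^2},\quad
V_v=\frac12\sum_i\log\frac{k_{vi}^2}{k_{vi}^2-\dot e_i^2}
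\]
are sums of nonnegative terms, and
\begin{equation}\label{dV}
\dot V_p=p^T\dot e+R_p,\qquad \dot V_v=(D_D\dot e)^T\ddot e+R_v .
\end{equation}

\subsection{The original law}

\begin{theorem}\label{th:orig}
A maximal solution of the original law satisfies \eqref{con} for all $t\ge0$ in each of the following cases:

(a) $\dot k_{pi}\ge0$ for all $i$ and $t$, for example when the position bounds are constant;

(b) $\zeta$ has a positive lower bound on every bounded subinterval of the interval of existence.
\end{theorem}

\begin{proof}
Suppose that $T<\infty$, and let $V=V_p+V_v$. Since $\dot e_i=(k_{vi}^2-\dot e_i^2)s_i$ and $\|p\|\le m$, we have $|p^T\dot e|\le Cm\|s\|$. Also $|R_v|\le C\|s\|$ and $R_p+R_v\le c$. So \eqref{dV} gives
\begin{equation}\label{start}
\dot V\le s^T\ddot e+C\big(1+\|s\|+m\|s\|\big)+R,
\end{equation}
both for $R=R_p$ and for $R=c$.

By Lemma~\ref{lem}(i) and $\rho\ge\hat\beta_1m$,
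\[
s^T\ddot e\le C\|s\|+2m\|s\|-\gamma\|s\|^2-\gamma\hat\beta_1m\|s\| .
\]
Since $C\|s\|-\gamma\|s\|^2$ is bounded above, there is a constant $\beta^*$ with
\[
\dot V\le C+\gamma(\beta^*-\hat\beta_1)\,m\|s\|+R .
\]
The adaptive law \eqref{b1} cancels the middle term:
\begin{align}
\frac{d}{dt}\Big[V+\frac\gamma2(\hat\beta_1-\beta^*)^2\Big]
&\le C+\gamma\nu_1\hat\beta_1(\beta^*-\hat\beta_1)+R\nonumber\\
&\le C+R.\label{key}
\end{align}

In case (a), take $R=R_p\le0$. In case (b), take $R=c$, and note that \eqref{zeta} gives
\[
\int_0^tc=\int_0^t\frac\epsilon\zeta+\log\frac{\zeta(0)}{\zeta(t)}\le C .
\]
In both cases, integrating \eqref{key} shows that $V$ is bounded on $[0,T)$. Hence $D$ is bounded, contrary to Lemma~\ref{lem}(ii).
\end{proof}

\begin{remark}[The lower bound on $\zeta$]
Inequality (23) of \cite{gupta} asserts that $\zeta$ has a positive lower bound, as a consequence of \eqref{zeta}. Case (b) therefore gives the full statement of \cite{gupta} once that assertion is granted. However, the coefficient $c$ in \eqref{zeta} can blow up at the constraints. In fact (b) is equivalent to $T=\infty$, because a positive continuous function has a positive minimum on each compact interval. Theorem~\ref{th:fail} shows that (b) can fail.
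\end{remark}

\begin{remark}[Velocity bounds]\label{rem:vel}
For arbitrary bounds, $V=V_v$ satisfies \eqref{start} with $R=0$. So $V_v$ is bounded on $[0,T)$ whenever $T<\infty$. The original law can fail only through a position error reaching its bound.
\end{remark}

\subsection{The shifted law}

The one term that the adaptive gain cannot absorb is $R_p$, which does not vanish with $s$. The shift \eqref{shift} removes this term.

\begin{theorem}\label{th:shift}
Assume that
\begin{equation}\label{compat}
|\dot k_{pi}(t)|<k_{vi}(t)\quad\text{for all }i\text{ and }t\ge0 .
\end{equation}
Then, from every admissible initial error, every maximal solution of the shifted law satisfies \eqref{con} for all $t\ge0$.
\end{theorem}

\begin{proof}
Suppose that $T<\infty$. The step from \eqref{start} to \eqref{key} does not depend on the choice of $\phi$. It is therefore enough to find a function $V$ that satisfies \eqref{start} with $R=0$, and whose boundedness from above implies that $D$ is bounded.

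Since $R_p=-p^T\phi$ and $\dot e_i-\phi_i=(k_{vi}^2-\dot e_i^2)s_i$,
\[
\dot V_p=p^T(\dot e-\phi)\le Cm\|s\| .
\]
Put $y_i=\dot e_i/k_{vi}\in(-1,1)$ and $a_i=\phi_i/k_{vi}$. By \eqref{compat} on the compact interval $[0,T]$, there is $\bar a<1$ with $|a_i|\le\bar a$. Also $\dot a_i$ is bounded. Define
\[
U=-\sum_i\Big[\frac{1+a_i}2\log\frac{1+y_i}2+\frac{1-a_i}2\log\frac{1-y_i}2\Big].
\]
Every term of $U$ is nonnegative and has weight at least $(1-\bar a)/2$. So a bound on $V=V_p+U$ gives a bound on $D$. Next,
\[
\frac{\partial U}{\partial y_i}=\frac{y_i-a_i}{1-y_i^2}=k_{vi}s_i,\qquad
\frac{\partial U}{\partial a_i}=-\artanh y_i,
\]
and
\[
|\artanh y_i|\le\frac1{1-y_i^2}
=\frac{1+(y_i+a_i)k_{vi}s_i}{1-a_i^2}\le C(1+\|s\|).
\]
Consequently
\begin{align*}
\dot U&=s^T\ddot e-\sum_i\big(\dot k_{vi}y_is_i+\dot a_i\artanh y_i\big)\\
&\le s^T\ddot e+C(1+\|s\|),
\end{align*}
and $V$ satisfies \eqref{start} with $R=0$.
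\end{proof}

For the bounds \eqref{expo}, tightening the position bounds closes the gap between \eqref{compat} and the necessary condition \eqref{feas}.

\begin{corollary}\label{cor}
Let the bounds be of the form \eqref{expo}, and let the initial error be admissible. Some controller achieves \eqref{con} for all $t\ge0$ if and only if \eqref{feas} holds. In that case the shifted law does so, with $k_{pi}$ replaced in the controller by a function $\tilde k_{pi}\le k_{pi}$ that depends only on the bounds and on $e_i(0)$.
\end{corollary}

\begin{proof}
Necessity is Remark~\ref{rem:feas}. For sufficiency, drop the index $i$ and let $S(t)=\int_0^tk_v$. Since $S(t)\to\infty$, \eqref{feas} and compactness give $h>|e(0)|$ and $\kappa\in(0,1)$ with $h-\kappa S\le k_p$ on $[0,\infty)$. Let $\ell=\min\{h,\inf k_p\}>0$ and
\[
g(z)=\begin{cases}z,&z\ge\ell,\\[2pt]
\ell+\frac\ell2\tanh\frac{2(z-\ell)}\ell,&z<\ell .\end{cases}
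\]
Then $g$ is $C^2$, with $0<g(z)\le\max\{z,\ell\}$ and $0<g'\le1$. The function $\tilde k_p=g(h-\kappa S)$ is positive and $C^2$, and
\[
\tilde k_p\le k_p,\qquad \tilde k_p(0)=h>|e(0)|,\qquad |\dot{\tilde k}_p|\le\kappa k_v<k_v .
\]
Theorem~\ref{th:shift} applies.
\end{proof}

\begin{remark}[Scope]
Like Theorem 1 of \cite{gupta}, these results assert that the constraints are never violated. They do not give a margin, or a bound on the input, that is uniform as $t\to\infty$. They are proved for the discontinuous law, and not for its saturated approximation.
\end{remark}

\section{Counterexamples and Analysis}

\subsection{Incompatible bounds}

Take $n=1$, $k_p(t)=9\exp(-t)+1$, $k_v(t)=\exp(-t)+1$, $e(0)=9$ and $\dot e(0)=0$. All requirements of \cite{gupta} on the bounds and the initial error are met. But
\[
k_p(1)+\int_0^1k_v<4.4+2<9,
\]
so \eqref{feas} fails and no controller achieves \eqref{con}.

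\subsection{Failure for every shrinking position bound}

Adding a compatibility condition does not save the original law. Its switching term acts on $\dot e$ like dry friction. When $\hat\beta_1$ is large, this friction overpowers the position barrier and holds the error almost still while the bound closes on it. The next theorem also covers the saturated version. We write $\varpi=0$ for the discontinuous law, and take $w=\sat(s,\varpi)$ if $\varpi>0$.

\begin{theorem}\label{th:fail}
Let all bounds be nonincreasing, with at least one position bound not constant. Fix any $\varpi\ge0$ and any parameters and initial gains in \eqref{law}, \eqref{adapt}. Take $M=\bar M$, $H=0$, $q^d=0$ and zero history. Then there is an admissible initial error from which no solution of the original law satisfies \eqref{con} for all $t\ge0$.
\end{theorem}

\begin{proof}
Here $\hat N\equiv0$, so $\ddot e=-p-s-\rho w$. Renumber the joints so that $k_{p1}(t_*)<k_{p1}(0)$ for some $t_*>0$. Start all other joints with zero error, and suppose that a solution exists on $[0,t_*]$. For $j\ne1$ we have $\dot e_j(s_j+\rho w_j)\ge0$. Hence the derivative of $e_j^2+\dot e_j^2$ is at most a constant times $e_j^2+\dot e_j^2$, and these joints stay at zero by Gronwall's inequality. We drop the index $1$ and write $v=\dot e$.

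Fix $e(0)=e_0\in(k_p(t_*),k_p(0))$. Then fix $b\ge1$ so large that $\delta=\varpi k_v(0)^2/b$ satisfies
\begin{equation}\label{delta}
e_0-\delta t_*>k_p(t_*).
\end{equation}
The value $v(0)\in(0,k_v(0))$ is chosen below. Since $e(t_*)<k_p(t_*)<e_0$, the velocity has a first zero $t_1<t_*$.

\emph{Braking makes $\hat\beta_1$ large.} Let $B(t)=\int_0^tm|s|$. On $[0,t_1]$ we have $e\ge e_0$, so $m\ge p\ge m_0:=e_0/k_p(0)^2$. The bounds are nonincreasing, so $R_v\ge0$ and $c>0$. On $[0,t_1]$, the laws \eqref{adapt} thus give
\begin{gather*}
\hat\beta_0\le\hat\beta_0(0)+B/m_0,\qquad \hat\beta_1\le\hat\beta_1(0)+B,\\
\zeta\le\zeta(0)+\epsilon t_* .
\end{gather*}
Together with $p,s\le m$ and $m\ge m_0$, this yields $p+s+\rho\le K(1+B)m$, where $K$ is independent of $v(0)$ and of the solution. By \eqref{dV},
\[
\dot V_v\ge-s(p+s+\rho)\ge-K(1+B)\dot B\quad\text{on }[0,t_1].
\]
Since $V_v(t_1)=0$, integration gives
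\[
V_v(0)\le K\big(B(t_1)+\tfrac12B(t_1)^2\big).
\]
Now $V_v(0)\to\infty$ as $v(0)\uparrow k_v(0)$. We can therefore choose $v(0)$ so that every such solution has $B(t_1)\ge b\exp(\nu_1t_*)$. By \eqref{b1},
\[
\hat\beta_1(t)\ge\exp(-\nu_1t_*)B(t_1)\ge b\quad\text{on }[t_1,t_*].
\]

\emph{The error cannot retreat.} At any time in $[t_1,t_*]$ with $v<-\delta$, we have $s\le v/k_v(0)^2<-\varpi/b$. Hence $w\le-1/b$, and
\[
\dot v\ge-|p|+\rho/b\ge-|p|+m\ge0 .
\]
Since $v(t_1)=0$, it follows that $v\ge-\delta$ on $[t_1,t_*]$. Thus $e(t_*)\ge e_0-\delta t_*$, and \eqref{delta} contradicts \eqref{con}.
\end{proof}

\begin{remark}[The parameters of \cite{gupta}]
In the experiments of \cite{gupta}, $k_{pi}$ falls from $10$ to $5$ and $k_{vi}$ from $20$ to $10$, both at rate $0.075$. Then $|\dot k_{pi}|\le0.375<k_{vi}$. With these bounds, the shifted law succeeds from every admissible initial error, whereas the original law fails from some on the plant of Theorem~\ref{th:fail}. This does not conflict with the reported experiments, which start from zero error. In our example the TDE error is identically zero, so no improved estimate of that error could repair the original statement.
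\end{remark}

\section{Conclusions}

The constraint theorem of \cite{gupta} does not hold as stated. For nonincreasing bounds, Theorems~\ref{th:orig} and~\ref{th:fail} show that it is valid for all plants in the class and all admissible initial errors precisely when the position bounds are constant. Shifting the switching variable restores the full conclusion under the compatibility condition \eqref{compat}. Both positive theorems follow from the single inequality \eqref{key}, without any analysis of the TDE error. Estimates uniform in time, and a guarantee for the saturated form of the shifted law, are not addressed here.

\end{document}
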